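# From Noisy Parities to a Dichotomy for Learning Group Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely and Vardi proved that automata with $n^\epsilon$ states are hard to learn on the uniform distribution. We determine how far this hardness extends to leveled automata whose transitions come from a fixed finite group $G$, when each example is labeled with the entire product of its transitions.

On the uniform distribution, such automata are efficiently learnable if and only if $G$ is solvable. The algorithm is unconditional. The lower bound rules out improper weak learning. It follows from low-noise learning parity with noise (LPN) when $G$ has a non-abelian simple subgroup, and from the sparse-secret variant of this assumption for every non-solvable $G$. In the distribution-free setting the boundary is different: under the local pseudorandom generator assumption of Daniely and Vardi, learning is possible if and only if $G$ is nilpotent.

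## 1 Introduction

Daniely and Vardi [2021] used local pseudorandom generators (PRGs) to show that deterministic finite automata (DFAs) with $n^\epsilon$ states cannot be weakly learned on the uniform distribution. Their automaton stores the seed bits read by the generator's predicate, and the number of these bits grows with the running time to be ruled out. It also discards information, since many inputs lead to the same state and the learner sees only an acceptance bit.

We ask whether hardness survives when the memory is a fixed constant, every transition is reversible, and the learner sees the full outcome of the computation. These requirements lead to *programs over a finite group* $G$, namely, functions
$$f(z)=g_{1,z_1}\,g_{2,z_2}\cdots g_{n,z_n},\qquad z\in\{0,1\}^n,$$
with unknown $g_{i,b}\in G$. The learner receives pairs $(z,f(z))$. We classify this problem for all finite groups.

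| Group | Distribution-free | Uniform distribution |
|---|---|---|
| Nilpotent | easy (known) | easy (known) |
| Solvable, not nilpotent | **hard** | **easy** |
| Not solvable | hard (known) | **hard** |

The main result is the lower bound in the bottom right entry.

**Programs over groups.** Programs that may read a variable many times capture $\mathsf{NC}^1$ over every non-solvable group [Barrington, 1989], and have very limited power over nilpotent groups [Barrington et al., 1990]. Gavaldà et al. [2006], the work closest to ours, studied learning in this read-many setting. They gave algorithms for nilpotent groups, cryptographic hardness for non-solvable groups, and partial results in between.

Read-many hardness carries over to automata if the distribution may contain several copies of each variable, as in Kearns and Valiant [1994]. A uniform input contains no such copies. Moreover, our read-once programs are determined by $n+1$ membership queries, so they cannot compute pseudorandom functions. To our knowledge, no hardness result on the uniform distribution was known for any fixed group when the label is the full product.

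**Automata.** Ergün et al. [1995] gave algorithms for width-$2$ branching programs and related width $3$ to DNF formulas. Attias et al. [2025] extended the method of Daniely and Vardi to regular expressions. Giapitzakis et al. [2025] proved statistical query lower bounds for automata whose final state is observed, with a growing number of states. Cheng [2026] showed that random DFAs are efficiently learnable on the uniform distribution. Our lower bound applies to all efficient algorithms, and already holds for even permutations of five states.

**Noisy parities.** LPN directly gives hardness for models with internal randomness, such as hidden Markov models [Mossel and Roch, 2005]. Our labels are deterministic, so the reduction must remove the noise. Known LPN-based pseudorandom functions [Yu and Steinberger, 2016, Ding et al., 2026] do not yield read-once programs. We start from a sum of parities modulo an odd number, a function of the kind proposed as a weak pseudorandom function by Boneh et al. [2018]. This alone cannot suffice. It is computed in a dihedral group, which is solvable, and there the full product reveals the key. The central step of our proof cancels this leakage inside an arbitrary non-solvable group.

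**A summary of the contribution.**

- For every non-solvable group, weak learning on the uniform distribution is hard, even from full products.
- For every solvable group, the program can be recovered exactly from $O(n)$ uniform examples in polynomial time. Thus the lower bound extends to no other group.
- For every non-nilpotent group, distribution-free learning is hard under the assumption of Daniely and Vardi.

Section 2 gives definitions and assumptions, Section 3 states the results, and Section 4 explains the ideas. Complete proofs appear in the appendix.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\ldots,n\}$. The inner product over $\mathbb F_2$ is $\langle u,v\rangle$, the integer inner product is $u\cdot v$, and $|\nu|$ is the Hamming weight of $\nu$. Distances between distributions are in total variation.

A group element $x$ *inverts* $y$ if $xyx^{-1}=y^{-1}$. A finite group is *minimal non-solvable* if it is not solvable but all its proper subgroups are. Every non-solvable group has such a subgroup. A *minimal simple* group is one that is both simple and minimal non-solvable. The group $G$ is fixed throughout, and asymptotic notation may hide dependence on it.

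### 2.2 Local pseudorandom generators

Let $P:\{0,1\}^k\to\{0,1\}$, let $x\in\{0,1\}^n$ be uniform, and let $S_1,\ldots,S_m$ be independent uniform $k$-tuples of distinct indices. The generator of Goldreich [2000] outputs the bits $P(x_{S_i})$. The following is the main assumption of Daniely and Vardi [2021].

**Assumption 2.1.** For each $s>1$ there are $k$ and $P$ such that, with $m=n^s$, no polynomial-time algorithm given $S_1,\ldots,S_m$ distinguishes these bits from uniform bits with advantage greater than $1/3$.

### 2.3 Learning parity with noise

For a secret $s'\in\mathbb F_2^{d-1}$ and a noise rate $\eta$, the *real source* returns independent vectors $(a,\langle a,s'\rangle+\nu)\in\mathbb F_2^d$, where $a$ is uniform and $\nu\sim\mathrm{Ber}(\eta)$. The *random source* returns uniform vectors. An algorithm *breaks* a distribution of secrets if it distinguishes the two sources with advantage greater than $1/3$ for all large $n$.

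**Assumption 2.2 (Low-noise LPN).** For some $\alpha>0$, with $\eta=n^{-\alpha}$, no polynomial-time algorithm breaks a uniform secret in $\mathbb F_2^n$.

**Assumption 2.3 (Low-noise sparse parities).** For some $\alpha>0$, with $\eta=n^{-\alpha}$, the following holds. For every $c$ there is $k$ such that no $O(n^c)$-time algorithm breaks a secret consisting of $k$ blocks of length $n$, each with a single $1$ in a uniform position.

LPN was introduced as a cryptographic assumption by Blum et al. [1993]. Any positive $\alpha$ suffices for us, whereas the encryption scheme of Alekhnovich [2003] uses $\alpha=1/2$. Assumption 2.3 is the low-noise, block form of the noisy sparse parity problem [Feldman et al., 2006], and is the stronger of the two. For $\alpha<1$, the known algorithms for it take time $n^{\Omega(k)}$ (see Chen et al. [2025]).

### 2.4 Automata and group programs

A *$G$-program* of length $n$ is a function $f(z)=g_{1,z_1}\cdots g_{n,z_n}$ from $\{0,1\}^n$ to $G$. It is a leveled automaton with $|G|$ states per level. Constant factors may be inserted anywhere, since they can be absorbed into a neighboring factor. Moving all the constants $g_{i,0}$ to the right by conjugation gives the *normal form*
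$$f(z)=h_1^{z_1}\cdots h_n^{z_n}\,h_0 .$$
The function determines its normal form: $h_0=f(0)$, and $h_ih_0$ is the value of $f$ at the $i$-th unit vector.

### 2.5 PAC learning

A learner receives independent examples $(z,f(z))$ with $z\sim\mathcal D$. Given $\epsilon$ and $\delta$, it must return, with probability at least $1-\delta$, a hypothesis $h$ with $\Pr_{z\sim\mathcal D}[h(z)\ne f(z)]\le\epsilon$. The hypothesis need not be a program. The learner is *efficient* if it runs, and $h$ can be evaluated, in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$. A *distribution-free* learner must succeed for every $\mathcal D$.

Our main lower bound concerns an easier task. Let $\varphi$ be a function on $G$. An algorithm *predicts $\varphi$ with accuracy $\beta$* if, for every $G$-program $f$, it receives uniform examples $(z,f(z))$ and returns, with probability at least $3/4$, a hypothesis satisfying $\Pr_z[h(z)=\varphi(f(z))]\ge\beta$.

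## 3 Results

### 3.1 Non-solvable groups

We show that one cannot do noticeably better than guessing the value of $\varphi$ on a random element of a non-solvable subgroup (see Appendix A.1).

**Theorem 3.1.** *Let $K$ be a minimal non-solvable subgroup of a finite group $G$, let $\varphi$ be a function on $G$, and let $\beta=\max_v\Pr_{g\in K}[\varphi(g)=v]$. Under Assumption 2.3, for every constant $c>0$, no efficient algorithm predicts $\varphi$ with accuracy $\beta+n^{-c}$ for $G$-programs of length $n$. If $K$ is simple, Assumption 2.2 suffices.*

When $\varphi$ is the identity, $\beta=1/|K|\le 1/60$. Every non-abelian finite simple group has a minimal simple subgroup [Barry and Ward, 1997]. Hence Assumption 2.2 covers all groups with a non-abelian simple subgroup, including $A_m$ and $S_m$ for $m\ge5$. We use Assumption 2.3 only for the remaining groups, such as $\mathrm{SL}_2(5)$.

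Take $G=A_5$, let $\varphi$ be the indicator of $30$ of its elements, and pad the input with ignored bits. This gives the following form of the automata lower bound of Daniely and Vardi.

**Corollary 3.1.** *Under Assumption 2.2, for all constants $c,\epsilon>0$, DFAs with $n^\epsilon$ states cannot be efficiently learned to error $\frac12-n^{-c}$ on the uniform distribution. This holds even if each example reveals the final state, and the DFA is leveled with $60$ states per level, bijective transitions between levels, and an absorbing last level.*

### 3.2 Solvable groups

No other group admits such a lower bound (see Appendix A.2).

**Theorem 3.2.** *Let $G$ be solvable. There is a polynomial-time algorithm that recovers any $G$-program exactly, with probability at least $1-\delta$, from $O(n+\log(1/\delta))$ uniform examples.*

**Corollary 3.2.** *Under Assumption 2.3, $G$-programs are efficiently learnable on the uniform distribution if and only if $G$ is solvable.*

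The algorithm uses the full product. We do not classify solvable groups when only part of the product is observed.

### 3.3 Distribution-free learning

For arbitrary distributions, hardness starts earlier (see Appendix A.3).

**Theorem 3.3.** *Under Assumption 2.1, $G$-programs are efficiently learnable in the distribution-free setting if and only if $G$ is nilpotent.*

The positive direction is unconditional and essentially known [Barrington et al., 1990, Gavaldà et al., 2006]. By Theorems 3.2 and 3.3, programs over $S_3$ form a class for which local PRGs give distribution-free hardness that cannot be transferred to the uniform distribution.

## 4 Our technique

### 4.1 Hardness on the uniform distribution

**Absorbing the noise.** From LPN samples we can produce vectors $u_1,\ldots,u_T$ whose inner products with the key are $e+A\nu$. Here $e$ is a pattern of our choice, $A$ is an invertible matrix of our choice, and $\nu$ is sparse noise. For every $e$ we construct $A$ so that a few errors never change $\sum_j(-1)^{e_j}$ modulo an odd prime power $q$. A slightly non-uniform choice of $e$ then makes the vectors exactly uniform. Hiding noise behind a function that is insensitive to it is the idea of learning with rounding [Banerjee et al., 2012]. In our case the noise directions are adapted to each pattern.

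**The leakage.** If $x$ inverts $y$, a read-once program can compute $y^t x^\xi$, where $t$ is the above sum and $\xi$ is a noiseless linear function of the key. The reduction does not know $\xi$, and the program cannot erase it because its transitions are invertible.

**Cancelling the leakage.** Adding a vector $b$ to every $u_j$ multiplies the sum by the unknown sign of $b$. Such shifts also underlie the security of LPN encryption for key-dependent messages [Applebaum et al., 2009]. We use them to make $t$ equal any prescribed function of a few unknown parities. In a minimal non-solvable group, suitable elements $y$ generate the whole group. Hence the exponents $t$ can be chosen, as functions of the unknown $\xi$'s, to cancel the factors $x^\xi$.

**Keeping the input uniform.** A short product of random powers is only roughly uniform in the group, and its bias depends on the $\xi$'s. A long product mixes well, but involves too many unknowns to cancel at once. We therefore cut the program into short segments, and view each as exactly uniform with probability $3/4$ and biased otherwise. A non-crossing matching pairs each biased segment with a uniform one that cancels it. Each correction then involves only two segments.

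### 4.2 The other results

On the uniform distribution, distinct group programs disagree with constant probability. A consistent program over a quotient of $G$ is therefore the true one, and lifting it through an abelian normal subgroup is a linear problem. On other distributions this uniqueness fails. There, repeated inputs and iterated commutators let any non-nilpotent group evaluate the predicate of a local PRG.

## A Proofs

### A.1 Proof of Theorem 3.1

In this proof $n$ is the parameter of the assumption, and the programs have length $n^2$. The *key* is $s=(s',1)\in\{0,1\}^d$, where $d=n+1$ or $d=kn+1$. A vector from the real source is obtained by drawing $\nu\sim\mathrm{Ber}(\eta)$ and then a uniform $v$ with $\langle v,s\rangle=\nu$. All statements about the real source hold for each fixed key.

Let $L=\lceil\log^2 n\rceil$, and let $C\ge1$ be an integer constant to be chosen at the end. A quantity is *small* if it is $O(\eta^{C+1}\,\mathrm{polylog}\,n)$, where the constants may depend on $G$, $C$ and $k$. In particular, $e^{-\Omega(L)}$ is small, and so is a sum of polylogarithmically many terms with a common small bound. We ignore rounding errors in sampling, which can be made $e^{-\Omega(L)}$.

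#### A.1.1 Absorbing the noise

Fix a power $q>1$ of an odd prime $p$. For a binary vector $e$, let
$$\sigma(e)=\sum_j(-1)^{e_j}\in\mathbb Z_q .$$

**Lemma A.1.** *There are $M=M(q,C)$ and an invertible $B\in\mathbb F_2^{M\times M}$ such that $\sigma(B\nu)=-1$ whenever $|\nu|\le C$.*

*Proof.* Let $V=\mathbb F_p^{\,C+\log_p q}$ and $M=|V|-1$. Index rows and columns by $V\setminus\{0\}$, and set $B_{v,a}=1$ exactly when $a^\top v=1$ in $\mathbb F_p$.

Let $|\nu|\le C$. The formula for $(B\nu)_v$ also makes sense at $v=0$, where it gives $0$. The resulting function on $V$ is invariant under translation by the common kernel of the at most $C$ vectors $a$ selected by $\nu$. The size of this kernel is divisible by $q$, so $\sum_{v\in V}(-1)^{(B\nu)_v}=0$ in $\mathbb Z_q$. Removing the term $v=0$ gives $\sigma(B\nu)=-1$.

For invertibility, suppose that $\psi:V\setminus\{0\}\to\mathbb F_2$ is orthogonal to all columns. Define $\psi(0)$ so that $\sum_{v\in V}\psi(v)=0$. Then $\psi$ sums to zero on every affine hyperplane that avoids $0$, and hence on every affine hyperplane. Add these equations over the hyperplanes through a point $v_0$. If $n_1$ hyperplanes pass through a given point and $n_2$ through two given points, we obtain
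$$0=n_1\psi(v_0)+n_2\sum_{v\ne v_0}\psi(v)=(n_1-n_2)\psi(v_0).$$
Since $n_1-n_2=|V|/p$ is odd, $\psi=0$. ∎

**Lemma A.2.** *Let $T_0=4qM^2$. For every $e\in\mathbb F_2^{T_0}$ there is an invertible matrix $A_e$ such that $\sigma(e+A_e\nu)=\sigma(e)$ whenever $|\nu|\le C$.*

*Proof.* Complementing all bits negates $\sigma$, so we may assume that at least half the bits of $e$ are $0$. Split the zeros into bundles of $M$ positions, and do the same for the ones. Fewer than $2M$ positions are left over, and there are at least $2qM$ bundles of zeros. To each leftover position $j$ assign its own $c_j$ bundles of zeros, where $c_j\in\{1,q-1\}$ is congruent to $(-1)^{e_j}$ modulo $q$.

The columns of $A_e$ indexed by a bundle form a copy of $B$ on that bundle and vanish elsewhere. The column indexed by a leftover position $j$ is the indicator of $j$ together with all positions in its assigned bundles. This matrix is block triangular with invertible diagonal blocks, so it is invertible.

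Let $|\nu|\le C$. By Lemma A.1, an unassigned bundle contributes the same amount to $\sigma(e+A_e\nu)$ as it does when $\nu=0$. A bundle assigned to $j$ contributes $-(-1)^{\nu_j}$. Thus $j$ and its bundles together contribute $((-1)^{e_j}-c_j)(-1)^{\nu_j}=0$, regardless of $\nu$. ∎

Write $\chi(u)=(-1)^{\langle u,s\rangle}$. For a tuple $\mathbf u=(u_1,\ldots,u_T)$ of vectors in $\mathbb F_2^d$, let
$$\sigma_s(\mathbf u)=\sum_j\chi(u_j)\in\mathbb Z_q ,$$
and let $\mathcal U(T,\tau)$ be the uniform distribution on the tuples with $\sigma_s(\mathbf u)=\tau$. Put $\lambda=\cos(\pi/q)<1$. Since $q$ is odd, Fourier inversion on $\mathbb Z_q$ shows that independent uniform signs $\varepsilon_1,\ldots,\varepsilon_m$ satisfy
$$\Big|\Pr\Big[\textstyle\sum_i\varepsilon_i=\tau\Big]-\frac1q\Big|\le\lambda^m\qquad\text{for all }\tau\in\mathbb Z_q. \tag{1}$$

**Lemma A.3.** *Let $T=T_0L$. There is a procedure that, given $\tau\in\mathbb Z_q$, outputs a $T$-tuple of vectors. With the real source, its output is at small distance from $\mathcal U(T,\tau)$. With the random source, its output is uniform for every $\tau$.*

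*Proof.* Define a stochastic matrix on $\mathbb F_2^{T_0}$ by
$$\Lambda(e,e')=\Pr_{\nu\sim\mathrm{Ber}(\eta)^{T_0}}[e+A_e\nu=e'].$$
Its size is constant, and it tends to the identity as $n\to\infty$. Let $\pi$ be the uniform distribution. For large $n$, the vector $\mu=\pi\Lambda^{-1}$ is positive and sums to $1$, so it is a distribution.

Draw $e\sim\mu$ and source vectors $v_1,\ldots,v_{T_0}$, and set
$$u_j=\sum_i (A_e)_{ji}\,v_i+e_j\,(0,\ldots,0,1).$$
For fixed $e$, this map is a bijection on tuples. With the random source, $\mathbf u$ is therefore uniform and independent of $e$.

With the real source, given $e$ and the noise $\nu$, the tuple $\mathbf u$ is uniform among those whose inner products with $s$ equal $e+A_e\nu$. This pattern has distribution $\mu\Lambda=\pi$, so $\mathbf u$ is exactly uniform. By Lemma A.2, $\sigma_s(\mathbf u)=\sigma(e)$ except with probability at most $(T_0\eta)^{C+1}$.

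Concatenate $L$ independent copies, and condition on the event $\sum_l\sigma(e^{(l)})=\tau$. With the real source, this event differs from the event $\sigma_s(\mathbf u)=\tau$ with small probability. By (1), both have probability $1/q+o(1)$. Hence the conditional distribution is at small distance from $\mathcal U(T,\tau)$. To implement the conditioning, redraw the patterns up to $L$ times, and output a uniform tuple if all attempts fail. ∎

#### A.1.2 Sums that depend on the key

**Lemma A.4.** *Let $\kappa$ be a constant and $T'=2^{\kappa+1}T$. There is a procedure that, given $b_1,\ldots,b_\kappa\in\mathbb F_2^d$ and $F:\mathbb F_2^\kappa\to\mathbb Z_q$, outputs a $T'$-tuple of vectors. With the real source, its output is at small distance from*
$$\mathcal U\big(T',\,F(\langle b_1,s\rangle,\ldots,\langle b_\kappa,s\rangle)\big).$$
*With the random source, its output is uniform for every input.*

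*Proof.* We use two operations that do not require the key.

*Shifting.* Adding $b$ to every vector of a tuple maps $\mathcal U(T,\tau)$ to $\mathcal U(T,\tau\chi(b))$.

*Merging.* Take independent tuples from $\mathcal U(T,\tau)$ and $\mathcal U(T,\tau')$, and for each $j$ swap their $j$-th vectors with probability $1/2$. We claim that the result is at distance $e^{-\Omega(T)}$ from $\mathcal U(2T,\tau+\tau')$.

Consider a pair $(\mathbf v,\mathbf v')$ with total sum $\tau+\tau'$, and let $\Delta$ count the indices $j$ with $\chi(v_j)\ne\chi(v'_j)$. By (1), random swaps applied to this pair make its first half sum to $\tau$ with probability $1/q\pm\lambda^\Delta$. Swaps are involutions. Hence the density of the output at this pair, relative to the uniform distribution on all pairs, is
$$q^2\,(1\pm e^{-\Omega(T)})\,(1/q\pm\lambda^\Delta).$$
The density of $\mathcal U(2T,\tau+\tau')$ there is $q(1\pm e^{-\Omega(T)})$, and both densities vanish on pairs with another total. For a uniform pair, $\mathbb E\lambda^\Delta=((1+\lambda)/2)^T$. This proves the claim.

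Since $2$ is invertible in $\mathbb Z_q$, we can expand
$$F(\zeta)=\sum_{I\subseteq[\kappa]}\hat F(I)\,(-1)^{\sum_{i\in I}\zeta_i},\qquad \hat F(I)\in\mathbb Z_q .$$
Let $b_I=\sum_{i\in I}b_i$, and draw uniform $\rho_I\in\mathbb Z_q$ subject to $\sum_I\rho_I=0$. For each $I$, apply Lemma A.3 with the values $\rho_I$ and $\hat F(I)$, shift the second tuple by $b_I$, and merge the two. Output the concatenation of these $2^\kappa$ pieces.

With the real source, up to small distance, the pieces are independent and uniform given their sums $\rho_I+\hat F(I)\chi(b_I)$. These sums are uniform subject to having total $F(\langle b_1,s\rangle,\ldots,\langle b_\kappa,s\rangle)$. By (1), the target distribution has the same description up to small distance. With the random source, shifts and swaps preserve uniformity. ∎

#### A.1.3 Minimal non-solvable groups

Let $N$ be a maximal proper normal subgroup of $K$, and let $S=K/N$. Then $N$ is solvable and $S$ is a minimal simple group. A subgroup of $K$ that maps onto $S$ is non-solvable, and hence equals $K$.

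We use the classification of Thompson [1968]: every minimal simple group is isomorphic to $\mathrm{PSL}_2(Q)$ for a prime power $Q\ge4$, to a Suzuki group, or to $\mathrm{PSL}_3(3)$.

**Lemma A.5.** *There is an involution $x\in S$ such that the elements of odd order inverted by $x$ generate $S$.*

*Proof.* In each case, let $E$ be the subgroup generated by these elements.

*$\mathrm{PSL}_2(Q)$ with $Q$ even, and Suzuki groups.* In these groups distinct Sylow $2$-subgroups intersect trivially. Let $x$ be any involution, let $P$ be its Sylow $2$-subgroup, and let $x'\notin P$ be an involution. The product $xx'$ has odd order, since otherwise some involution would commute with both $x$ and $x'$, forcing $x'\in P$. As $x$ inverts $xx'$, the group $E\langle x\rangle$ contains all involutions outside $P$. Such an $x'$ does not normalize $P$, so it conjugates every involution of $P$ to one outside $P$. Thus $E\langle x\rangle$ contains all involutions and equals $S$. Since $E$ has index at most $2$, we get $E=S$.

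*$\mathrm{PSL}_2(Q)$ with $Q\equiv1\pmod 4$.* Let $x$ be the image of $\mathrm{diag}(i,-i)$, where $i^2=-1$. It inverts all upper and all lower unitriangular matrices. These have odd order and generate $S$.

*$\mathrm{PSL}_2(Q)$ with $Q\equiv3\pmod 4$.* Here $Q\ge7$. Point stabilizers on the projective line have odd order, so an involution $x$ has no fixed point. For a point $\omega$, let $D_\omega$ be the subgroup fixing both $\omega$ and $x\omega$. It is cyclic of odd order $(Q-1)/2\ge3$, its non-identity elements fix no third point, and $x$ inverts it. Hence $D_\omega\le E$.

A non-identity element $g$ of one of these subgroups does not commute with $x$, so $gx\omega\ne xg\omega$ for some $\omega$. Let $\omega'=g\omega$. The groups $gD_\omega g^{-1}$ and $D_{\omega'}$ both fix $\omega'$ and have different second fixed points. So the stabilizer of $\omega'$ in $E$ strictly contains $D_{\omega'}$.

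Choose coordinates with $\omega'=\infty$ and $x\omega'=0$. This stabilizer consists of maps $z\mapsto az+b$ with $a$ a nonzero square, and it contains all such maps with $b=0$ and at least one other. It therefore contains a nontrivial translation. Its translations are closed under multiplication by squares and by the non-square $-1$, so it contains all translations. Finally, $E$ moves $\omega'$, because $D_{\omega''}$ does for $\omega''\notin\{\omega',x\omega'\}$. Thus $E$ contains the translation groups at two distinct points, and these generate $S$.

*$\mathrm{PSL}_3(3)$.* The involution $\mathrm{diag}(1,-1,-1)$ inverts the elementary matrices with off-diagonal entry in position $(1,2)$, $(1,3)$, $(2,1)$ or $(3,1)$. These have order $3$, and their commutators give the remaining elementary matrices. ∎

Next we lift these elements to $K$. Lifting of real elements of odd order is known (cf. Navarro and Tiep [2008]), and we prove the form that we need.

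**Lemma A.6.** *There are pairs $(x_1,y_1),\ldots,(x_r,y_r)$ in $K$ such that:*

1. *$x_i$ has order a power of $2$, $y_i$ has odd prime power order $q_i>1$, and $x_i$ inverts $y_i$.*
2. *All the $x_i$ map to the same involution of $S$.*
3. *The images of $y_1,\ldots,y_r$ generate $S$.*

*Proof.* Let $\bar x$ be given by Lemma A.5. By passing to powers, we obtain generators of $S$ of odd prime power order that are inverted by $\bar x$. Let $\bar y$ be one of them, of order a power of $p$.

Let $W$ be a Sylow $p$-subgroup of the preimage of $\langle\bar y\rangle$ in $K$. It maps onto $\langle\bar y\rangle$. By the Frattini argument, its normalizer in the preimage of $\langle\bar x,\bar y\rangle$ maps onto $\langle\bar x,\bar y\rangle$. So some preimage of $\bar x$ normalizes $W$. A suitable odd power $x$ of this preimage has order a power of $2$ and still maps to $\bar x$.

Replace $W$ by a minimal $x$-invariant subgroup of it that maps onto $\langle\bar y\rangle$. Let $\Phi(W)$ be its Frattini subgroup. The $\mathbb F_p$-space $W/\Phi(W)$ maps onto the line $\langle\bar y\rangle/\langle\bar y^p\rangle$, compatibly with the action of $x$. By Maschke's theorem, some $x$-invariant line of $W/\Phi(W)$ maps onto this line. Its preimage in $W$ maps onto $\langle\bar y\rangle$, and so equals $W$ by minimality. Hence $W/\Phi(W)$ is cyclic, and $W=\langle y\rangle$ for some $y$.

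Now $xyx^{-1}=y^m$ with $m\equiv-1\pmod p$. The multiplicative order of $-m$ modulo $|W|$ is both a power of $p$ and a power of $2$. Therefore $x$ inverts $y$. ∎

Fix $a$ such that $x_i^{2^a}=1$ for all $i$. If $K$ is simple, we take $a=1$. Extend the sequence of pairs periodically. For $\xi\in\mathbb Z_{2^a}^R$ and $t\in\prod_{i\le R}\mathbb Z_{q_i}$, define
$$\Gamma(\xi,t)=y_1^{t_1}x_1^{\xi_1}\cdots y_R^{t_R}x_R^{\xi_R}.$$
Let $P_\xi$ be the distribution of $\Gamma(\xi,t)$ for uniform $t$, and let $U_K$ be the uniform distribution on $K$.

**Lemma A.7.** *There is a constant $R$ such that for every $\xi$ we have $P_\xi=\frac34U_K+\frac14P'_\xi$ for some distribution $P'_\xi$.*

*Proof.* Let $X_i=x_1^{\xi_1}\cdots x_i^{\xi_i}$ and $\tilde y_i=X_{i-1}y_iX_{i-1}^{-1}$. Then
$$\Gamma(\xi,t)=\tilde y_1^{t_1}\cdots\tilde y_R^{t_R}X_R .$$
By Lemma A.6, $\tilde y_i\equiv y_i^{\pm1}$ modulo $N$. So any $r$ consecutive elements $\tilde y_i$ generate a subgroup that maps onto $S$, and hence generate $K$.

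The product of $r$ consecutive random factors is thus supported on a set $Y$ that contains $1$ and generates $K$. Every nonempty $Z\subsetneq K$ satisfies $|ZY|>|Z|$. It follows that the product of $r|K|$ consecutive factors has full support. Its distribution is at least $\theta U_K$ pointwise, where $\theta=|K|^{-r|K|}$ does not depend on $\xi$.

Convolving $U_K$ with any distribution, on either side, gives $U_K$. So the product of $m$ such stretches has distribution at least $(1-(1-\theta)^m)U_K$. Take $R=mr|K|$ with $(1-\theta)^m\le1/4$. ∎

#### A.1.4 The program

Set $\kappa_0=1$ under Assumption 2.2 and $\kappa_0=ak$ under Assumption 2.3. Let $\kappa=2R\kappa_0$.

Consider a pair $(x,y)$ from Lemma A.6, and let $T'$ be given by Lemma A.4 with $q$ equal to the order of $y$. A *run* for this pair reads $v_1,\ldots,v_{T'}\in\{0,1\}^d$, followed by the binary digits of a vector $v_0\in\mathbb Z_{2^a}^d$. It computes
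$$x^{v_1\cdot s}\,y\;x^{v_2\cdot s}\,y\cdots x^{v_{T'}\cdot s}\,y\;x^{v_0\cdot s}.$$
Each input bit is read once and contributes either $1$ or a fixed power of $x$, so a run is a $K$-program. Define
$$u_j=v_1+\cdots+v_j \bmod 2,\qquad w=v_0+v_1+\cdots+v_{T'}\bmod 2^a .$$
The map from the input bits to $(\mathbf u,w)$ is an efficiently invertible bijection that does not depend on the key. Since $x^my=y^{(-1)^m}x^m$, the run computes
$$y^{\sigma_s(\mathbf u)}\,x^{w\cdot s}. \tag{2}$$

Call $w\cdot s\bmod 2^a$ the *residue* of the run. Given $w$, the residue is a known function of $\kappa_0$ parities $\langle b,s\rangle$ with known vectors $b$:

- Under Assumption 2.2 we have $a=1$, and the residue is $\langle w,s\rangle$.
- Under Assumption 2.3, let $b_{j,l}$ consist of the $l$-th binary digits of the entries of $w$ in block $j$, with zeros elsewhere. The key has a single $1$ in each block. So the residue is $w_d+\sum_{j=1}^k\sum_{l=0}^{a-1}2^l\langle b_{j,l},s\rangle$, with the parities read as integers.

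A *segment* is a sequence of $R$ runs, one for each of the first $R$ pairs. The program $f_s$ consists of $L$ segments on disjoint input bits. Its length is $O(n\log^4 n)$, and we pad it with ignored bits to length $n^2$. By (2), segment $j$ computes $\Gamma(\xi^j,t^j)$, where $\xi^j$ lists the residues of its runs and $t^j$ lists their sums $\sigma_s(\mathbf u)$.

#### A.1.5 The examples oracle

**Lemma A.8.** *There is an $O(n^2)$-time procedure that outputs a pair $(z,g)\in\{0,1\}^{n^2}\times K$. With the real source, the pair is at small distance from $(z,f_s(z))$ with uniform $z$. With the random source, it is uniform on $\{0,1\}^{n^2}\times K$.*

*Proof.* The procedure specifies a value $g_j\in K$ for each segment $j$. It does not know the residues, so it represents $g_j$ by a table indexed by their possible values.

1. Draw a uniform $w$ for every run. This fixes the unknown vectors $\xi^1,\ldots,\xi^L$.

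2. Independently mark each segment *free* with probability $3/4$ and *bound* otherwise. If the free segments are not a strict majority, output a uniform pair. This happens with probability $e^{-\Omega(L)}$.

3. For every bound segment $j$ and every possible $\xi$, draw $\gamma_j(\xi)\sim P'_\xi$. Define $g_j=\gamma_j(\xi^j)$.

4. Start with an ordered list of all segments. We remove segments from it, maintaining that the product of the values over each maximal interval of removed segments is known to the procedure.

   While the list contains a bound segment, it also contains a free one. So it has two consecutive entries $j<j'$ of different kinds. Let $c$ be the known product of the removed segments between them, or $1$ if there are none. Draw a fresh uniform $h\in K$, and define the value of the free one by
   $$g_j\,c\,g_{j'}=h .$$
   Remove both entries. The product over $[j,j']$ is $h$, so the invariant is preserved.

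5. Give every remaining segment a fresh uniform value. At least one such segment exists. The product $g=g_1\cdots g_L$ is now known, and it is uniform in $K$.

6. Each $g_j$ is a known function of the residues of at most one segment. For every possible value of these residues and of $\xi^j$, draw a uniform solution $t^j$ of $\Gamma(\xi^j,t^j)=g_j$. Solutions exist by Lemma A.7. Each coordinate of $t^j$ is now a known function of at most $2R$ residues, and hence of $\kappa$ parities.

7. For every run, apply Lemma A.4 to the corresponding function to obtain its tuple $\mathbf u$. Convert the pairs $(\mathbf u,w)$ to input bits, add uniform padding, and output the resulting string $z$ with the label $g$.

All tables have constant size, and the work apart from the padding is $O(n\,\mathrm{polylog}\,n)$.

With the random source, the tuples in Step 7 are uniform and independent of all earlier choices. The vectors $w$ are uniform, and $g$ is uniform given them. Hence $(z,g)$ is uniform.

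Now consider the real source, and fix all the vectors $w$. Given the marks, the bound values are independent with distributions $P'_{\xi^j}$. Each free value is uniform given everything defined before it, because it is determined bijectively by a fresh uniform element. By Lemma A.7, $(g_1,\ldots,g_L)$ therefore has distribution $P_{\xi^1}\times\cdots\times P_{\xi^L}$, up to the failure probability in Step 2.

Step 6 draws each $t^j$ from its conditional distribution given $\Gamma(\xi^j,t^j)=g_j$. So $(t^1,\ldots,t^L)$ is uniform up to the same error. By Lemma A.4, replacing the tuples in Step 7 by exact samples from the distributions $\mathcal U(T',t^j_i)$ changes the joint distribution by a small amount. After this replacement, (2) gives $f_s(z)=g_1\cdots g_L=g$. By (1), the tuples are at small distance from uniform for every choice of the vectors $w$. This proves the lemma. ∎

#### A.1.6 The distinguisher

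Suppose that an efficient algorithm $\mathcal L$ predicts $\varphi$ as in Theorem 3.1. On programs of length $n^2$ its accuracy is $\beta+n^{-2c}$. Let $m(n)$ be a polynomial bound on its running time and on the evaluation time of its hypotheses. We enforce these bounds on all inputs. Choose $C$ so that
$$\big(m(n)+n^{4c+1}\big)\,\eta^{C+1}\le 1/n$$
for large $n$.

The distinguisher runs $\mathcal L$ on examples from Lemma A.8 and obtains a hypothesis $h$. It then draws $\lceil n^{4c+1}\rceil$ further examples $(z,g)$. It accepts if $h(z)=\varphi(g)$ on at least a $\beta+\frac12n^{-2c}$ fraction of them.

With the real source, all the examples together are at distance $o(1)$ from independent uniform examples of $f_s$. By Hoeffding's inequality, the distinguisher accepts with probability at least $3/4-o(1)$. With the random source, the test labels are independent of the inputs and of $h$. Each prediction is then correct with probability at most $\beta$, and the distinguisher accepts with probability $o(1)$.

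The running time is $O(n^{c'})$, where $c'$ depends on $\mathcal L$ and $c$ but not on $k$. This contradicts Assumption 2.3. When $K$ is simple, the same construction with $a=\kappa_0=1$ contradicts Assumption 2.2. ∎

### A.2 Proof of Theorem 3.2

We begin with a standard property of permutation branching programs.

**Lemma A.9.** *Two programs over a finite group $H$ that compute different functions disagree on at least a $2^{-|H|^2}$ fraction of the inputs.*

*Proof.* Run them together as one program over $H\times H$. Let $Z_i$ be the set of possible products of the first $i$ factors, and let $\rho_i$ be the least probability of an element of $Z_i$. The set $Z_{i+1}$ is the union of two right translates of $Z_i$.

If $|Z_{i+1}|=|Z_i|$, the translates coincide. Each element is then reached under both letters, so $\rho_{i+1}\ge\rho_i$. Otherwise the set grows and $\rho_{i+1}\ge\rho_i/2$. Growth occurs fewer than $|H|^2$ times. Hence every attainable pair of outputs, including some unequal pair, has probability at least $2^{-|H|^2}$. ∎

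Since $G$ is solvable, it has normal subgroups $G=G_0>G_1>\cdots>G_\ell=1$ with elementary abelian factors $G_j/G_{j+1}$. Each quotient $G/G_j$ has at most $|G|^{n+1}$ programs in normal form. Draw $O(n+\log(1/\delta))$ examples. By Lemma A.9 and a union bound, with probability at least $1-\delta$, for every $j$ the only normal form over $G/G_j$ that is consistent with the sample is the true one. Assume this event.

Suppose that we know $h_0,\ldots,h_n$ modulo $G_j$, which is trivially so for $j=0$. Work in $G/G_{j+1}$, and choose arbitrary lifts $\tilde h_i$. Then $h_i=a_i\tilde h_i$ for unknown elements $a_i$ of $A=G_j/G_{j+1}$. Let $\pi_i(z)=\tilde h_1^{z_1}\cdots\tilde h_i^{z_i}$. Moving the unknowns to the left gives
$$f(z)\,\big(\pi_n(z)\tilde h_0\big)^{-1}=\Big(\prod_{i=1}^n\pi_{i-1}(z)\,a_i^{z_i}\,\pi_{i-1}(z)^{-1}\Big)\,\pi_n(z)\,a_0\,\pi_n(z)^{-1}.$$

The group $A$ is a vector space over a prime field, and conjugation by a known element is a known linear map. Thus each example gives linear equations in $a_0,\ldots,a_n$. The true values solve this system, and every solution defines a consistent normal form. By uniqueness, Gaussian elimination recovers $h_0,\ldots,h_n$ modulo $G_{j+1}$. After $\ell$ steps we have recovered $f$. ∎

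### A.3 Proof of Theorem 3.3

**Nilpotent groups.** A finite nilpotent group is the direct product of its Sylow subgroups, and the components can be learned separately. So let $G$ be a $p$-group. In the group algebra $\mathbb F_p[G]$,
$$f(z)=\prod_{i=1}^n\big(1+z_i(h_i-1)\big)\cdot h_0 .$$
The elements $h_i-1$ lie in the augmentation ideal, whose $|G|$-th power is zero. Hence $f$ is a polynomial of degree less than $|G|$ with coefficients in $\mathbb F_p[G]$. Gaussian elimination finds such a polynomial that is consistent with the sample. There are $2^{O(n^{|G|})}$ such polynomials, so by a union bound, polynomially many examples suffice on every distribution. Outputs outside $G$ may be replaced by $1$.

**Non-nilpotent groups.** We combine the reduction scheme of Daniely and Vardi [2021] with the commutator construction of Barrington et al. [1990].

Suppose that $\mathcal L$ is an efficient distribution-free learner. Let $m(n)$ be a polynomial bound on its running time for programs of length $n^2$, with $\epsilon=1/10$ and $\delta=1/4$. Choose $s>1$ with $n^s\ge m(n)+n$ for large $n$, and take $k$ and $P$ from Assumption 2.1.

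Since $G$ is not nilpotent, some iterated commutator $g=[g_1,\ldots,g_k]$ differs from $1$. An iterated commutator equals $1$ whenever one of its arguments does. Therefore every $b\in\{0,1\}^k$ satisfies
$$g^{P(b)}=\prod_{b'\in P^{-1}(1)}\Big[g_1^{\mathbf 1(b_1=b'_1)},\ldots,g_k^{\mathbf 1(b_k=b'_k)}\Big].$$
Expanding the commutators gives a product of a constant number of factors of the form $h^{\mathbf 1(b_j=v)}$, where $h\in G$, $j\in[k]$ and $v\in\{0,1\}$.

Encode a tuple $S=(i_1,\ldots,i_k)$ by a string $z^S$ with one block of $n$ bits for each factor. The block of a factor $h^{\mathbf 1(b_j=v)}$ holds the $i_j$-th unit vector. For a seed $x$, the program $\prod_{l:\,x_l=v}h^{z_l}$ on this block computes $h^{\mathbf 1(x_{i_j}=v)}$. Concatenating these programs gives a $G$-program $f_x$ of length $O(n)$ with $f_x(z^S)=g^{P(x_S)}$. Pad the encodings with ignored zeros to length $n^2$.

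Given a challenge $(S_i,y_i)_{i\le n^s}$, run $\mathcal L$ on the first $m(n)$ examples $(z^{S_i},g^{y_i})$. Accept if its hypothesis errs on at most a fifth of the next $n$ examples. If the bits come from the generator, the examples are independent and realized by $f_x$, so we accept with probability at least $3/4-o(1)$. If the bits are uniform, each test prediction fails with probability at least $1/2$, so we accept with probability $o(1)$. This contradicts Assumption 2.1. ∎
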